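\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\stackrel{P}{\to}}

\title{The GPD Classifier in Growing Dimension -- Consistency without Smoothness and a Sharp Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GPD classifier of Vignotto and Engelke recognizes unknown objects through a Hill statistic $\widehat\xi_n$, computed from the $k$ nearest of $n$ training points in $\R^p$. It is justified by the limit $p\widehat\xi_n\to-1$ at known points, which was proved for a fixed dimension and a fixed continuous density. We prove this limit when the dimension and the density change with $n$. No smoothness, convexity or independence of the features is needed. The main condition is that taking the supremum of the density over balls somewhat larger than the neighborhoods in use increases its integral by a factor $e^{o(p)}$ at most. The proof rests on an inequality for ball averages, derived from Razborov's corruption lemma. For mixtures of up to exponentially many well-conditioned log-concave classes, the limit holds whenever $k\to\infty$ and $\log(n/k)/p\to\infty$. The latter condition is also necessary, both for Gaussian data and for every well-conditioned convex body. In the Gaussian case we find the exact limit below this threshold.
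\end{abstract}

\section{Introduction}

A classifier in use may be shown objects from classes that were absent from its training set, and it should be able to say so. The GPD classifier (GPDC) of \citet{VE} approaches this task through the ordered Euclidean distances $D_{(1)}\le\dots\le D_{(n)}$ from a new point $x_0\in\R^p$ to the training data. Its first test is based on
\begin{equation}\label{hill}
\widehat\xi_n=\frac1k\sum_{i=1}^k\log\frac{D_{(i)}}{D_{(k+1)}}.
\end{equation}
Their main theorem states that $\widehat\xi_n\to-1/p$ in probability at a known point, whereas the limit is zero outside the support of the training distribution. With large $p$ in mind, they compare $p\widehat\xi_n$ with $-1$.

That theorem keeps the dimension and the training density fixed. It therefore does not say how large the sample must be relative to $p$, or which property of the density matters when $p$ is large. Our aim is a consistency theorem that
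\begin{itemize}
\item allows the dimension and the density to depend on $n$;
\item makes no smoothness or structural assumption on the density;
\item gives the exact condition on the sample size in standard models.
\end{itemize}
Our main result, Theorem~\ref{main}, has these properties. It concerns a new point drawn from the training distribution, which is the situation that determines the type I error. It covers every fixed density, continuous or not. For mixtures of well-conditioned log-concave classes it gives $p\widehat\xi_n\to-1$ as soon as
\begin{equation}\label{size}
k\to\infty\qquad\text{and}\qquad \frac{\log(n/k)}{p}\to\infty .
\end{equation}
The second condition cannot be weakened. In particular, $n/k=C^p$ is not enough for any constant $C$. For fixed $p$, condition \eqref{size} is the usual one, $k\to\infty$ and $k/n\to0$.

Section~\ref{related} discusses earlier work, and Section~\ref{evt} recalls a representation of the Hill statistic. Section~\ref{fixed} states the theorem of \citet{VE} and explains why its proof does not extend. The main result is proved in Section~\ref{growing} and applied to log-concave classes in Section~\ref{logconcave}. Section~\ref{app} shows that \eqref{size} is sharp.

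\section{Related Work}\label{related}

Up to normalization, $-1/\widehat\xi_n$ is the local dimension estimator of \citet{LB}. Its connection with extreme value theory was developed by \citet{Ams}. Limit theorems for averages of such statistics on a manifold are given by \citet{PY} and \citet{Ong}, and \citet{ADH} study the failure of the method for fractal measures. These results keep the dimension fixed, as does the account of the GPDC in the recent survey of \citet{EGS}. We are not aware of an earlier consistency theorem for \eqref{hill} in growing dimension.

That dimension estimation needs exponentially many observations was argued by \citet{ER}. The regime in which $\log n$ is proportional to $p$ is studied for kernel density estimators by \citet{BMe}. For stationary sources, the exponential rate of the mass of a ball with a random center is known from lossy coding \citep{DK}, and our Gaussian calculation starts from a rate of this kind. For general densities an exponential rate is too coarse, since \eqref{hill} depends on ratios of masses up to a factor $1+o(1)$.

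We obtain this precision from the corruption lemma of \citet{Raz} in communication complexity, in the form with a constant close to one due to \citet{BFPS}. Lower bounds for the number of pairs at a given distance in dense sets go back to \citet{FR}; see \citet{KR} for the sphere. What we need instead is a comparison of these numbers at two nearby distances.

For log-concave classes we use the thin-shell theorem of \citet{KL} and the Wasserstein central limit theorem of \citet{LNP} and \citet{CFP}. The resulting auxiliary bound, Lemma~\ref{sup}, is a functional relative of the covering estimates for convex bodies of \citet{PP}; see also arXiv:2612.43060 for the isotropic position. The main theorem does not depend on these results.

\section{Extreme Value Theory}\label{evt}

Let $x_1,\dots,x_n$ be independent with density $f$ on $\R^p$, and let $x_0$ be independent of them. The quantities $p$, $f$ and $k$ may all depend on $n$. We put $q=k/n$ and assume throughout that $k\to\infty$ and $q\to0$. We write $B_r(x)$ for the open Euclidean ball and $|B_r|$ for its volume, and recall that
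\begin{equation}\label{vol}
(4r^2/p)^{p/2}\le|B_r|\le(2\pi e\,r^2/p)^{p/2}.
\end{equation}
The distance from $x$ to a training point has the continuous distribution function $F_x(r)=\int_{B_r(x)}f$. Let $Q_x$ be its quantile function, so that $F_x\{Q_x(v)\}=v$, and define
$$L_x(v,t)=p\log\frac{Q_x(v)}{Q_x(vt)}\ge0,\qquad v,t\in(0,1).$$
The following representation is standard \citep[Chapter 3]{HF}.

\begin{lemma}\label{rep}
The statistic $-p\widehat\xi_n$ has the distribution of $k^{-1}\sum_{i=1}^kL_{x_0}(V,T_i)$, where $x_0,V,T_1,\dots,T_k$ are independent, the $T_i$ are uniform on $(0,1)$, and $V/q\toP1$. In particular, $p\widehat\xi_n\toP-\theta$ if
\begin{equation}\label{L1}
\sup_{q/2\le v\le2q}\int_0^1\bigl|L_{x_0}(v,t)-\theta\log(1/t)\bigr|\,dt\toP0 .
\end{equation}
\end{lemma}

\begin{proof}
Given $x_0$, the distances are distributed as the images under $Q_{x_0}$ of $n$ independent uniform variables. Let $V$ be the $(k+1)$th smallest of these. Then $V/q\toP1$ by Chebyshev's inequality, and given $V$ the $k$ smaller variables form a uniform sample from $(0,V)$. The last claim follows from Markov's inequality, applied conditionally on $(x_0,V)$, and from $k^{-1}\sum_i\log(1/T_i)\toP1$.
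\end{proof}

\section{The GPD Classifier in Fixed Dimension}\label{fixed}

\subsection{The consistency theorem}

We state the result together with the positivity assumption that its proof uses.

\begin{theorem}[{\citealp[Theorem 4]{VE}}]\label{old}
Let $p$, $f$ and $x_0$ be fixed, with $f$ continuous and $f(x_0)>0$. Then $\widehat\xi_n\toP-1/p$.
\end{theorem}

The proof uses $F_{x_0}(r)\sim f(x_0)|B_r|$ as $r\to0$ and the consistency of the Hill estimator.

\subsection{Limitation of the argument}

This approximation fails in high dimension. Let $f$ be uniform on the unit cube and $r=\varepsilon\sqrt p$. A typical displacement of length $r$ changes each coordinate by about $\varepsilon$, and about $\varepsilon p$ coordinates of $x_0$ are that close to the boundary. So almost all of $B_r(x_0)$ lies outside the cube when $\varepsilon p$ is large. At the radius of the $k$th neighbor, $\varepsilon$ is of order $q^{1/p}$, and under \eqref{size} this may tend to zero arbitrarily slowly.

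We must therefore allow the average of $f$ over the ball to differ from $f(x_0)$ by a factor $e^{o(p)}$. The task is to show that this factor is almost unchanged when the volume of the ball is multiplied by a constant.

\section{The GPD Classifier in Growing Dimension}\label{growing}

\subsection{General setting}

For a Borel function $g\ge0$, define the local average and the local supremum
$$A_rg(x)=\frac1{|B_r|}\int_{B_r(x)}g,\qquad S_rg(x)=\sup_{y\in B_r(x)}g(y).$$
The function $S_rg$ is lower semicontinuous, hence measurable. In this section $x_0$ has density $f$. We assume that there are radii $\rho=\rho_n>0$ and Borel functions $g=g_n$ with $0\le g\le f$ such that
\begin{equation}\label{cond}
\Bigl\{\int(f-g)\Bigr\}^{1/p}\to0,\qquad
\Bigl\{\int S_\rho g\Bigr\}^{1/p}\to1,\qquad
\Bigl\{\frac nk f(x_0)|B_\rho|\Bigr\}^{1/p}\toP\infty .
\end{equation}
The first condition allows a small part of the density to be discarded; usually $g=f$. The third says that $\rho$ is large compared with the radius at which a constant density $f(x_0)$ would give $k$ neighbors. The second is the only regularity assumption.

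Every fixed density in a fixed dimension satisfies \eqref{cond}. Indeed, take continuous compactly supported functions $f_m\ge0$ that converge to $f$ in $L^1$. For each $m$ we have $\int S_\rho f_m\to\int f_m$ as $\rho\to0$. We may thus use $\rho=q^{1/(2p)}$ and $g=\min(f,f_m)$, with $m=m(n)\to\infty$ slowly enough.

\subsection{Ball averages at nearby radii}

We begin with a version of the corruption lemma. The argument is that of \citet{Raz} and \citet[Lemma 4]{BFPS}. We include it because we need an error term that can be integrated over $\R^p$.

\begin{lemma}\label{raz}
Let $a,b$ be $[0,1]$-valued functions on the $\ell$-element subsets of $\{1,\dots,4\ell-1\}$, with averages $\bar a,\bar b$. For $m=0,1$, let $P_m$ be the average of $a(\mathcal A)b(\mathcal B)$ over the pairs with $|\mathcal A\cap\mathcal B|=m$. Then, for every $t>0$,
$$P_1\ge(1-4t)P_0-2e^{-\ell t^2/2}(\bar a+\bar b).$$
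\end{lemma}

\begin{proof}
Choose a uniform partition $(I_1,I_2,\{i\})$ of the ground set with $|I_1|=|I_2|=2\ell-1$, and put $\Omega=I_1\cup\{i\}$. Let $\alpha_1$ and $\alpha_0$ be the averages of $a$ over the $\ell$-subsets of $\Omega$ that do and do not contain $i$. Define $\beta_1,\beta_0$ in the same way from $b$ and $I_2\cup\{i\}$. Then $P_m=E\alpha_m\beta_m$. Since $\alpha_1\beta_1\ge\min(\alpha_0,\alpha_1)\min(\beta_0,\beta_1)$,
\begin{equation}\label{split}
P_0-P_1\le E\bigl(|\alpha_1-\alpha_0|\beta_0\bigr)+E\bigl(\alpha_0|\beta_1-\beta_0|\bigr).
\end{equation}

Condition on $I_2$, and write $E'$ for the conditional expectation. This fixes $\beta_0$ and $\Omega$, while $i$ is uniform in $\Omega$. Let $\mathcal A$ be a uniform $\ell$-subset of $\Omega$. By symmetry, $E'\alpha_0=E'a(\mathcal A)$. For $j\in\Omega$ put $\sigma_j=2\cdot\one\{j\in\mathcal A\}-1$. When $i=j$, the difference $\alpha_1-\alpha_0$ equals $2E'\{a(\mathcal A)\sigma_j\}$; let $s_j\in\{-1,1\}$ be its sign. Then
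$$E'|\alpha_1-\alpha_0|=2E'\{a(\mathcal A)H\},\qquad
H=\frac1{2\ell}\sum_{j\in\Omega}s_j\sigma_j=\frac1\ell\sum_{j\in\mathcal A}s_j-\frac1{2\ell}\sum_{j\in\Omega}s_j .$$
We have $H\le1$. By Hoeffding's inequality for sampling without replacement, $H>t$ has conditional probability at most $e^{-\ell t^2/2}$. Hence $E'|\alpha_1-\alpha_0|\le2tE'\alpha_0+2e^{-\ell t^2/2}$, and the first term in \eqref{split} is at most $2tP_0+2e^{-\ell t^2/2}\bar b$. The second term is symmetric.
\end{proof}

This lemma will show that an exceptional set has small mass under $A_rg$. The new point is drawn from the unsmoothed density, so we also need to pass from $A_rg$ to $g$.

\begin{lemma}\label{transfer}
For every $c_1>0$ there are $c_2>0$ and $p_0$ with the following property. Let $p\ge p_0$, $r>0$, and let $g\ge0$ be Borel with $M=\int S_rg<\infty$. Then, for every Borel set $\mathcal E$,
$$\int_{\mathcal E}A_rg\le e^{-c_1p}M\quad\text{implies}\quad\int_{\mathcal E}g\le e^{-c_2p}M.$$
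\end{lemma}

\begin{proof}
We may assume $c_1\le1$. Put $\theta=c_1/4$ and $s=r^2/\{(1+\theta)p\}$, and let $\gamma_s$ be the density of $N(0,sI)$. Let $u=\sqrt g\,\one_{\mathcal E}$ and $\alpha=\int u^2\le M$.

By Markov's inequality, $\gamma_{s/2}$ gives mass at least $1/2$ to $B_r(0)$. Thus $\gamma_{s/2}*\sqrt{S_rg}\ge\sqrt g/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{pd}
\frac{\alpha^2}4\le\Bigl\{\int\sqrt{S_rg}\,(\gamma_{s/2}*u)\Bigr\}^2\le M\int(\gamma_{s/2}*u)^2=M\int u\,(\gamma_s*u).
\end{equation}
On the shell $(1-\theta)ps\le\|z\|^2<r^2$, inequality \eqref{vol} gives
$$|B_r|\gamma_s(z)\le(1+\theta)^{p/2}e^{\theta p/2}\le e^{\theta p}.$$
By the usual chi-squared bound, $\gamma_s$ has mass at most $2e^{-p\theta^2/8}$ outside this shell. Therefore
$$\int u\,(\gamma_s*u)\le e^{\theta p}\int u\,A_ru+2e^{-p\theta^2/8}\alpha .$$
Since $(A_ru)^2\le A_rg$, we have $\int uA_ru\le(\alpha\int_{\mathcal E}A_rg)^{1/2}\le e^{-2\theta p}M$. Substitution in \eqref{pd} yields $\alpha^2\le4M^2(e^{-\theta p}+2e^{-p\theta^2/8})$.
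\end{proof}

The next theorem takes over the role that continuity plays in Theorem~\ref{old}. It holds for all nonnegative functions.

\begin{theorem}\label{balls}
For every $\delta>0$ there are $c>0$ and $p_0$ such that, for all $p\ge p_0$, all Borel $g\ge0$ with $\int S_rg<\infty$, and all radii with $p|\log(r'/r)|\le1$,
$$\int g\,\one\{A_{r'}g<e^{-\delta}A_rg\}\le e^{-cp}\int S_rg .$$
\end{theorem}

\begin{proof}
Let $p\ge4$ and $\ell=\lfloor p/4\rfloor$. Write $r'^2-r^2=2\sigma\eta^2$, with $\sigma\in\{-1,1\}$ and $\eta\ge0$. Since $2\eta^2\le r^2(e^{2/p}-1)\le r^2/\ell$, the number $\eta_0=(r^2-2\ell\eta^2)^{1/2}$ is real. For sets $\mathcal A,\mathcal B$ as in Lemma~\ref{raz}, define in the standard basis of $\R^p$
$$y_{\mathcal A}=-\eta\sum_{i\in\mathcal A}e_i,\qquad z_{\mathcal B}=\eta_0e_{4\ell}+\sigma\eta\sum_{i\in\mathcal B}e_i .$$
Then $\|z_{\mathcal B}-y_{\mathcal A}\|^2=r^2+2\sigma\eta^2|\mathcal A\cap\mathcal B|$. The distance is thus $r$ for disjoint sets and $r'$ for sets with one common element.

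Let $O$ be a Haar-distributed orthogonal matrix, and let $R$ be independent of $O$ with $R^p$ uniform on $(0,1)$. For any $z\ne0$, the vector $ROz$ is uniform in $B_{\|z\|}(0)$. Given integrable Borel functions $a,b:\R^p\to[0,1]$, apply Lemma~\ref{raz} to
$$\mathcal A\mapsto a(x+ROy_{\mathcal A}),\qquad\mathcal B\mapsto b(x+ROz_{\mathcal B}).$$
Integrating over $x$ and averaging over $R$ and $O$, we obtain
\begin{equation}\label{bilinear}
\int a\,A_{r'}b\ge(1-4t)\int a\,A_rb-2e^{-\ell t^2/2}\Bigl(\int a+\int b\Bigr).
\end{equation}

Put $\mathcal E=\{A_{r'}g<e^{-\delta}A_rg\}$ and $M=\int S_rg$. For $s>0$, take $b=\one\{g>s\}$ and $a=\one_{\mathcal E}\one\{S_rg>s\}$. Since $A_rb$ vanishes outside $\{S_rg>s\}$, inequality \eqref{bilinear} gives
$$\int_{\mathcal E}A_{r'}b\ge(1-4t)\int_{\mathcal E}A_rb-4e^{-\ell t^2/2}\,|\{S_rg>s\}|.$$
Integration over $s$ yields
$$\int_{\mathcal E}A_{r'}g\ge(1-4t)\int_{\mathcal E}A_rg-4e^{-\ell t^2/2}M.$$
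Choose $t=(1-e^{-\delta})/8$. The left side is then at most $(1-8t)\int_{\mathcal E}A_rg$, so $\int_{\mathcal E}A_rg\le t^{-1}e^{-\ell t^2/2}M$. For large $p$ this is at most $e^{-pt^2/10}M$, and Lemma~\ref{transfer} completes the proof.
\end{proof}

\subsection{Consistency at known points}

We use one more classical fact. The constant in Besicovitch's covering theorem in $\R^p$ is at most $5^p$ \citep{FL}. Consequently, for integrable $g,u\ge0$ and all $b,\rho>0$,
\begin{equation}\label{max}
\int g\,\one\{A_ru>bA_rg\text{ for some }r\le\rho\}\le\frac{5^p}{b}\int u .
\end{equation}

\begin{theorem}\label{main}
Let $p=p(n)$ be any sequence of dimensions, and let $f=f_n$ be densities on $\R^p$ that satisfy \eqref{cond}. Let $x_0,x_1,\dots,x_n$ be independent with density $f$, and let $k\to\infty$ and $k/n\to0$. Then
$$p\widehat\xi_n\toP-1 .$$
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $p$ is constant or that $p\to\infty$. We say that a property holds for most $x$ if it holds at $x_0$ with probability tending to one. As $\int(f-g)\to0$, it suffices that the integral of $g$ over the exceptional set tends to zero. Put $M=\int S_\rho g$ and fix $\delta\in(0,1/10)$.

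We claim that, for most $x$,
\begin{equation}\label{claim}
\Bigl|\log\frac{A_{r'}f(x)}{A_rf(x)}\Bigr|\le4\delta+\delta p\log\frac{r'}r
\quad\text{whenever }0<r\le r'\text{ and }F_x(r')\in[q/2,2q].
\end{equation}
With $r'=Q_x(v)$ and $r=Q_x(vt)$, this reads $|\log(1/t)-L_x(v,t)|\le4\delta+\delta L_x(v,t)$. The integral in \eqref{L1} with $\theta=1$ is then at most $5\delta/(1-\delta)$. Since $\delta$ is arbitrary, the theorem follows from the claim and Lemma~\ref{rep}.

\emph{Step 1: reduction to $g$.} The set $\{g<f/2\}$ has probability at most $2\int(f-g)$. So the third condition in \eqref{cond} also holds with $g$ in place of $f$, and $g(x)>0$ for most $x$. By the first condition, $5^p\int(f-g)\to0$. Thus \eqref{max} shows that, for most $x$,
\begin{equation}\label{fg}
A_rg(x)\le A_rf(x)\le(1+\delta)A_rg(x),\qquad 0<r\le\rho .
\end{equation}
We shall also use the inequalities
\begin{equation}\label{trivial}
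g\le A_r(S_\rho g),\qquad A_rg\le S_\rho g,\qquad 0<r\le\rho,
\end{equation}
which follow from the definitions.

\emph{Step 2: constant dimension.} Here $\int(S_\rho g-g)\to0$. By Markov's inequality and by \eqref{max} with $u=S_\rho g-g$, for most $x$ we have $S_\rho g\le(1+\delta)g$ and $A_r(S_\rho g)\le(1+\delta)A_rg$ for all $r\le\rho$. By \eqref{trivial}, $|\log\{A_rg(x)/g(x)\}|\le\delta$ for these radii. The third condition in \eqref{cond} now gives $F_x(\rho)>2q$ for most $x$. All radii in \eqref{claim} are therefore smaller than $\rho$, and the claim follows from \eqref{fg}.

\emph{Step 3: a rough bound when $p\to\infty$.} We have $M=e^{o(p)}$. The integral of $g$ over $\{S_\rho g>e^{2p}g\}$ is at most $e^{-2p}M\to0$. Apply also \eqref{max} with $u=S_\rho g$ and $b=e^{2p}$, noting that $5<e^2$. Together with \eqref{trivial}, this shows that, for most $x$,
\begin{equation}\label{rough}
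e^{-2p}g(x)\le A_rg(x)\le S_\rho g(x)\le e^{2p}g(x),\qquad0<r\le\rho .
\end{equation}
Again it follows that $F_x(\rho)>2q$ for most $x$.

\emph{Step 4: a fine bound on a grid.} For $j\ge0$ put $r_j=\rho e^{-j\delta/p}$ and $\lambda_j=q/|B_{r_j}|$, and let $K=3+4/\delta$. Call $j$ relevant for $x$ if $|\log\{g(x)/\lambda_j\}|\le Kp$. We show that, for most $x$,
\begin{equation}\label{grid}
\Bigl|\log\frac{A_{r_j}g(x)}{A_{r_{j+1}}g(x)}\Bigr|\le\delta^2\qquad\text{for all relevant }j.
\end{equation}
To sum over infinitely many radii, we truncate $g$ differently at each of them. Let
$$\phi_j(y)=\int_0^y\one\{|\log(s/\lambda_j)|\le(K+3)p\}\,ds,\qquad g^{(j)}=\phi_j\circ g .$$
Since $\lambda_{j+1}=e^\delta\lambda_j$, we have $\sum_j\phi_j(y)\le Ny$ with $N=1+2(K+3)p/\delta$. Each $\phi_j$ is nondecreasing, so $\sum_j\int S_\rho g^{(j)}\le NM$.

Let $\mathcal E_j$ be the set where one of $A_{r_j}g^{(j)}$ and $A_{r_{j+1}}g^{(j)}$ is less than $e^{-\delta^2/2}$ times the other. Theorem~\ref{balls}, applied in both directions, gives a constant $c>0$ depending only on $\delta$ such that
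\begin{equation}\label{sum}
\sum_j\int_{\mathcal E_j}g^{(j)}\le2e^{-cp}NM\to0 .
\end{equation}
Suppose that $x$ satisfies \eqref{rough} and that $j$ is relevant for $x$. On $B_\rho(x)$ we then have $g\le e^{(K+2)p}\lambda_j$, and hence
$$0\le g-g^{(j)}\le e^{-(K+3)p}\lambda_j\le e^{-3p}g(x).$$
This has two consequences. First, $g(x)\le2g^{(j)}(x)$, so by \eqref{sum} most $x$ belong to no $\mathcal E_j$ with $j$ relevant. Second, by \eqref{rough},
$$(1-e^{-p})A_rg(x)\le A_rg^{(j)}(x)\le A_rg(x),\qquad 0<r\le\rho.$$
These two facts give \eqref{grid} for large $p$.

\emph{Step 5: all radii.} Let $x$ satisfy \eqref{fg}, \eqref{rough}, \eqref{grid} and $F_x(\rho)>2q$. Take $r,r'$ as in \eqref{claim} and put $d=p\log(r'/r)$. By \eqref{fg}, it remains to prove
\begin{equation}\label{goal}
\bigl|\log\{A_{r'}g(x)/A_rg(x)\}\bigr|\le3\delta+\delta d .
\end{equation}
If $d\ge4p/\delta$, this follows from \eqref{rough}. Otherwise choose $i\le j$ with $r'\in(r_{i+1},r_i]$ and $r\in(r_{j+1},r_j]$, so that $j-i\le1+d/\delta$. By \eqref{fg} and \eqref{rough},
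$$\bigl|\log\{g(x)|B_{r'}|/q\}\bigr|\le2p+1.$$
For $i\le l\le j$ we also have $p|\log(r_l/r')|\le4p/\delta$, so all these indices are relevant. The function $s\mapsto s^pA_sg(x)$ is nondecreasing. Therefore, for $s\in(r_{l+1},r_l]$,
$$e^{-\delta}A_{r_{l+1}}g(x)\le A_sg(x)\le e^\delta A_{r_l}g(x),$$
and \eqref{grid} gives $|\log\{A_sg(x)/A_{r_l}g(x)\}|\le\delta+\delta^2$. We use this at $s=r$ and $s=r'$, and \eqref{grid} in between. The left side of \eqref{goal} is then at most $2(\delta+\delta^2)+(j-i)\delta^2\le3\delta+\delta d$.
\end{proof}

\section{Log-Concave Classes}\label{logconcave}

\subsection{Local suprema of log-concave densities}

We now verify \eqref{cond} for log-concave classes, with constants that do not depend on the dimension. Write $h$ for differential entropy, $\mathcal I$ for Fisher information, and $W_2$ for the quadratic Wasserstein distance. Let $G$ be a standard Gaussian vector. A random vector is isotropic if it has mean zero and identity covariance. We use three known facts.

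First, if $X$ has a log-concave density $e^{-\psi}$, then $E\psi(X)\le\inf\psi+p$ \citep{BMa}.

Second, the HWI inequality for Lebesgue measure \citep[Corollary 20.13]{Vil} states that, for random vectors with densities and finite second moments,
\begin{equation}\label{hwi}
h(Y')\le h(Y)+\mathcal I(Y)^{1/2}\,W_2(Y,Y').
\end{equation}

Third, there is a universal constant $C_0$ such that, for independent copies $X_1,\dots,X_m$ of an isotropic log-concave vector $X$,
\begin{equation}\label{clt}
W_2\bigl(m^{-1/2}(X_1+\dots+X_m),G\bigr)^2\le C_0p/m .
\end{equation}
Indeed, \citet[Theorem 1.4]{KL} prove that
$$\sum_{i=1}^p\sup\bigl\{[E\langle X,e_i\rangle\phi(X)]^2:\ E\|\nabla\phi(X)\|^2\le1\bigr\}\le C_0p .$$
The Riesz representation theorem turns these $p$ functionals into the rows of a Stein kernel $\mathsf T$ with $E\mathsf T=I$ and $E\|\mathsf T\|_{\rm HS}^2\le C_0p$. For any Stein kernel, the left side of \eqref{clt} is at most $E\|\mathsf T-I\|_{\rm HS}^2/m$; see \citet{LNP} and \citet[proof of Theorem 4.1]{CFP}.

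\begin{lemma}\label{sup}
There is a universal constant $C$ such that every log-concave density $f$ on $\R^p$ with covariance $\Sigma\succeq I$ satisfies
$$\int S_{\varepsilon\sqrt p}f\le\exp(Cp\sqrt\varepsilon),\qquad0<\varepsilon\le1 .$$
\end{lemma}

\begin{proof}
Since $\Sigma^{-1/2}$ is a contraction, an affine change of variables reduces the claim to the isotropic case. We may take $f=e^{-\psi}$ with $\psi$ convex and lower semicontinuous. For $0<\tau\le1$, consider the Moreau envelope
$$\psi_\tau(x)=\min_y\Bigl\{\psi(y)+\frac{\|x-y\|^2}{2\tau}\Bigr\},\qquad Z(\tau)=\int e^{-\psi_\tau}.$$
The function $\psi_\tau$ is convex and has a $1/\tau$-Lipschitz gradient. It satisfies $\min\psi\le\psi_\tau\le\psi$ and $\partial_\tau\psi_\tau=-\|\nabla\psi_\tau\|^2/2$, and it increases to $\psi$ as $\tau\downarrow0$. It also grows at least linearly, uniformly in $\tau\le1$. Let $Y$ have density $e^{-U}$, where $U=\psi_\tau+\log Z(\tau)$, and put $\mathcal I_\tau=\mathcal I(Y)$. Dominated convergence gives
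\begin{equation}\label{Z}
Z(0+)=1,\qquad(\log Z)'(\tau)=\mathcal I_\tau/2 .
\end{equation}
We estimate $\mathcal I_\tau$ by bounding $\Delta=h(Y+\sqrt\tau G)-h(Y)$ from both sides. All summands below are independent.

For the lower bound, let $Y_s=Y+\sqrt sG$. Its score is $-E\{\nabla U(Y)\mid Y_s\}$. Given $Y_s$, the law of $Y$ is $1/s$-strongly log-concave, so its Poincar\'e constant is at most $s$ by the Brascamp--Lieb inequality. As $0\preceq\nabla^2U\preceq I/\tau$,
$$\mathcal I_\tau-\mathcal I(Y_s)=\sum_iE\operatorname{Var}\{\partial_iU(Y)\mid Y_s\}
\le sE\|\nabla^2U(Y)\|_{\rm HS}^2\le\frac s\tau E\operatorname{tr}\nabla^2U(Y)=\frac s\tau\mathcal I_\tau .$$
The last equality is an integration by parts. De Bruijn's identity now gives
\begin{equation}\label{lower}
\Delta=\frac12\int_0^\tau\mathcal I(Y_s)\,ds\ge\frac{\tau\mathcal I_\tau}4 .
\end{equation}

For the upper bound we adapt the convexity argument of \citet{CZ}. Let $\bar X$ be the mean of $m$ independent vectors with density $f$, and put $a=\sqrt{\tau m}$. By convexity and the first fact above,
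$$EU(\bar X)\le\min\psi+p+\log Z(\tau)\le h(Y)+p.$$
Gibbs' inequality $h(W)\le EU(W)$, applied to $W=(Y+a\bar X)/(1+a)$, and the convexity of $U$ give
$$h(Y+a\bar X)\le p\log(1+a)+\frac{h(Y)+aEU(\bar X)}{1+a}\le h(Y)+2ap .$$
By \eqref{clt}, $W_2(Y+a\bar X,Y+\sqrt\tau G)^2\le C_0\tau p/m$. Convolution does not increase Fisher information, so \eqref{hwi} yields
$$\Delta\le2p\sqrt{\tau m}+(\tau\mathcal I_\tau\,C_0p/m)^{1/2}\le2p\sqrt{\tau m}+\frac{\tau\mathcal I_\tau}8+\frac{2C_0p}m .$$

Combine this with \eqref{lower} and take $m=\lceil\tau^{-1/3}\rceil$. We get $\mathcal I_\tau\le C_1p\tau^{-2/3}$ for a universal $C_1$, and \eqref{Z} gives $\log Z(\tau)\le\frac32C_1p\tau^{1/3}$. Finally, $S_\rho f\le\exp\{\rho^2/(2\tau)-\psi_\tau\}$ by the definition of $\psi_\tau$. Integrating with $\rho=\varepsilon\sqrt p$ and $\tau=\varepsilon^{3/2}$ proves the lemma.
\end{proof}

\subsection{Known and unknown points}

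As in \citet{VE}, let the training density be a mixture $f=\sum_{j=1}^Jw_jf_{C_j}$ of class densities. We assume that each $f_{C_j}$ is log-concave, with mean $m_j$ and covariance $\Sigma_j$. All of these may depend on $n$, whereas $\kappa\ge1$ denotes a fixed constant.

\begin{theorem}\label{mix}
Suppose that $J\le\kappa^p$, and that $\Sigma_j\succeq I$ and $\det\Sigma_j\le\kappa^p$ for all $j$. Let $x_0$ have density $f$. If \eqref{size} holds, then $p\widehat\xi_n\toP-1$.
\end{theorem}

\begin{proof}
We check \eqref{cond} with $g=f$, $\varepsilon=q^{1/(2p)}\to0$ and $\rho=\varepsilon\sqrt p$. By Lemma~\ref{sup},
$$1\le\int S_\rho f\le\sum_jw_j\int S_\rho f_{C_j}\le\exp(Cp\sqrt\varepsilon).$$
By \eqref{vol}, $\{f(x_0)|B_\rho|/q\}^{1/p}\ge2f(x_0)^{1/p}/\varepsilon$. It remains to show that $f(x_0)^{1/p}$ is bounded away from zero in probability.

For $R>1$, consider the union of the ellipsoids $\{x:\|\Sigma_j^{-1/2}(x-m_j)\|\le R\sqrt p\}$. By Markov's inequality it contains $x_0$ with probability at least $1-R^{-2}$. Its volume is at most $(C'R)^p$, where $C'$ depends only on $\kappa$. Hence
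$$P\{f(x_0)^{1/p}\le(C'R^2)^{-1}\}\le R^{-2}+R^{-p}\le2/R,$$
and Theorem~\ref{main} applies.
\end{proof}

The means and the weights are arbitrary, so the classes may overlap in any way. The statistic is scale invariant, so the units can be chosen freely. For a single class, a bounded condition number is enough.

Theorem~\ref{main} also applies to densities with no convexity at all. For example, let $f$ be uniform on an arbitrary Borel subset of $[0,1]^p$ of volume $e^{-o(p)}$. Lemma~\ref{sup} for a rescaled cube gives the second condition in \eqref{cond}, and $f(x_0)\ge1$ gives the third. Thus \eqref{size} again implies $p\widehat\xi_n\toP-1$.

At an unknown point the test needs $p\widehat\xi_n\to0$. When $p$ grows, this is stronger than the limit $\widehat\xi_n\to0$ in \citet[Theorem 5]{VE}. It holds at the same sample size.

\begin{theorem}\label{unknown}
Suppose that $w_j\ge\kappa^{-p}$ for all $j$. Let $x_0=x_0(n)$ be nonrandom, and let $R_j$ be the median distance from $x_0$ to a point of class $j$. Assume that the distance from $x_0$ to the support of $f_{C_j}$ is at least $R_j/\kappa$ for all $j$. If \eqref{size} holds, then $p\widehat\xi_n\toP0$.
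\end{theorem}

\begin{proof}
By Pr\'ekopa's theorem, $F_j(r)=\int_{B_r(x_0)}f_{C_j}$ is log-concave in $r$. Put $\Lambda=-\log(4q\kappa^p)$, so that $\Lambda/p\to\infty$, and take $n$ large enough that $\Lambda>0$. Let $r<r'$ with $F_{x_0}(r')\le2q$. Then $F_j(r')\le e^{-\Lambda}/2$, and in particular $r'<R_j$. If $F_j(r)>0$, then $r\ge R_j/\kappa$, and concavity gives
$$\log\frac{F_j(r')}{F_j(r)}\ge\frac{r'-r}{R_j-r'}\,\Lambda\ge\frac\Lambda\kappa\log\frac{r'}r .$$
Summing over the classes, $F_{x_0}(r')\ge(r'/r)^{\Lambda/\kappa}F_{x_0}(r)$. Thus $L_{x_0}(v,t)\le(\kappa p/\Lambda)\log(1/t)$ for $v\le2q$, and Lemma~\ref{rep} applies with $\theta=0$.
\end{proof}

Under the assumptions of these two theorems, the test that marks $x_0$ as unknown when $p\widehat\xi_n>-1/2$ has vanishing error probabilities of both types.

\section{Application}\label{app}

We now show in two models that the second condition in \eqref{size} is necessary. In both, $x_0$ is drawn from the training density.

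\subsection{Uniform data on a convex body}

\begin{theorem}\label{body}
Let $f$ be uniform on a convex body $\mathcal K=\mathcal K_n$, with covariance satisfying $\Sigma\succeq I$ and $\det\Sigma\le\kappa^p$. Then $p\widehat\xi_n\toP-1$ if and only if $\log(n/k)/p\to\infty$. More precisely, if $\log(n/k)\le\beta p$ for a constant $\beta$, then
$$P(p\widehat\xi_n\le-1-c)\to1$$
for some $c>0$ depending only on $\beta$ and $\kappa$.
\end{theorem}

\begin{proof}
By Theorem~\ref{mix} and a subsequence argument, only the last assertion needs proof. Its hypothesis and $q\to0$ force $p\to\infty$.

The Gaussian maximizes entropy for a given covariance, so $|\mathcal K|\le(2\pi e\kappa)^{p/2}$. We rescale so that $|\mathcal K|=|B_1|$. By \eqref{vol}, this divides lengths by at most $3\sqrt{\kappa p}$. Lemma~\ref{sup} therefore gives
\begin{equation}\label{bodysup}
\int S_rf\le\exp(C'p\sqrt r),\qquad 0<r\le(3\sqrt\kappa)^{-1},
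\end{equation}
where $C'$ depends only on $\kappa$. For $x\in\mathcal K$, the function $\varphi_x(r)=F_x(r)^{1/p}$ is concave by the Brunn--Minkowski inequality, and $\varphi_x(r)\le\min(r,1)$. We show that it is typically far from linear.

Let $0<r<1$. By Riesz's rearrangement inequality,
$$E\{\varphi_{x_0}(r)/r\}^p=\frac1{|B_1||B_r|}\int_{\mathcal K}|\mathcal K\cap B_r(x)|\,dx$$
is at most its value for $\mathcal K=B_1(0)$. To bound that value, put $s=r^2/4$. The points with $\|x\|^2<1-s$ form a fraction $(1-s)^{p/2}$ of the unit ball. For any other $x$ and for $y\in B_1(0)\cap B_r(x)$,
$$\|y-(1-s)x\|^2=(1-s)\|y-x\|^2+s\|y\|^2-s(1-s)\|x\|^2\le(1-s)r^2+2s^2=r^2(1-r^2/8).$$
Hence $E\{\varphi_{x_0}(r)/r\}^p\le2e^{-pr^2/16}$. Put $r_1=e^{-\beta-1}$ and fix $a>0$ with $1-2a>e^{-r_1^2/16}$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{up}
\varphi_{x_0}(r_1)\le(1-2a)r_1 .
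\end{equation}

Next let $c_2$ be given by Lemma~\ref{transfer} for $c_1=-\log(1-a)$. Fix $r_0<r_1$ in the range of \eqref{bodysup} with $C'\sqrt{r_0}<c_2$. That lemma, applied to $\mathcal E=\{A_{r_0}f<(1-a)^pf\}$, shows that with probability tending to one
\begin{equation}\label{down}
\varphi_{x_0}(r_0)\ge(1-a)r_0 .
\end{equation}

Suppose that $\varphi=\varphi_{x_0}$ satisfies \eqref{up} and \eqref{down}. For almost every $r\ge r_1$, concavity gives $\varphi'(r)\le\varphi(r_1)/r_1\le1-2a$. The tangent at $r$ lies above the graph at $r_0$, so
$$\varphi(r)-r\varphi'(r)\ge\varphi(r_0)-r_0\varphi'(r)\ge ar_0\ge ar_0\varphi(r).$$
Thus $d\log F_{x_0}/d\log r\le p(1-ar_0)$ on $[r_1,\infty)$. If $v\in[q/2,2q]$ and $t\ge2e^{-p}$, then $Q_{x_0}(vt)\ge(vt)^{1/p}\ge r_1$. Therefore
$$L_{x_0}(v,t)\ge(1-ar_0)^{-1}\log(1/t).$$
The representation in Lemma~\ref{rep} and the law of large numbers give the assertion with $c=ar_0$.
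\end{proof}

\subsection{Gaussian data}

For a Gaussian class the error below the threshold can be computed exactly.

\begin{theorem}\label{gauss}
Let $f$ be the standard Gaussian density and let $\log(n/k)/p\to\beta\in[0,\infty)$. If $\beta>0$, then
$$p\widehat\xi_n\toP-\frac1{1-z_\beta^2},$$
where $z_\beta$ is the unique solution in $(0,1)$ of $z^2-z-\log z=2\beta$. If $\beta=0$, then $p\widehat\xi_n\toP-\infty$.
\end{theorem}

\begin{proof}
Again $p\to\infty$, so $\|x_0\|^2/p\toP1$. By conditioning, it suffices to treat nonrandom points with $\|x_0\|^2/p\to1$. For $s>-1$,
$$\frac1p\log E\exp\bigl(-s\|x_1-x_0\|^2/2\bigr)\to-\frac12\log(1+s)-\frac s{2(1+s)} .$$
With the substitution $z=1/(1+s)$, the G\"artner--Ellis theorem gives
$$\Phi_n(y):=\frac1p\log F_{x_0}(y\sqrt p)\to\Phi(y):=\frac12(\log z+z-z^2),\qquad y=\sqrt{z+z^2},\quad0<z<1 .$$
Differentiation shows that $y\Phi'(y)=1-z^2>0$. Each $\Phi_n$ is concave by Pr\'ekopa's theorem, so $\Phi_n'\to\Phi'$ locally uniformly on $(0,\sqrt2)$.

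Let $\beta>0$, and write $r'=Q_{x_0}(v)$ and $r=Q_{x_0}(vt)$ with $v\in[q/2,2q]$. For fixed $t$, both $r/\sqrt p$ and $r'/\sqrt p$ tend to $(z_\beta+z_\beta^2)^{1/2}$, uniformly in $v$. Hence $L_{x_0}(v,t)\to\log(1/t)/(1-z_\beta^2)$, uniformly in $v$.

To obtain \eqref{L1} we need a dominating function. Put $c=(1-z_\beta^2)/2$. For large $n$ and all $t$, concavity gives $\log(1/t)\ge cp(1-r/r')$. If $r\ge r'/2$, it follows that $L_{x_0}(v,t)\le(2/c)\log(1/t)$. If $r<r'/2$, then $p\le(2/c)\log(1/t)$. Moreover, \eqref{vol} gives $vt=F_{x_0}(r)\le(er^2/p)^{p/2}$, so $L_{x_0}(v,t)\le C'p+\log(1/t)$ with $C'$ depending only on $\beta$. In both cases $L_{x_0}(v,t)$ is at most a constant multiple of $\log(1/t)$. Dominated convergence and Lemma~\ref{rep} give the limit.

Let $\beta=0$ and fix $y<\sqrt2$. For large $n$ and $v\in[q/2,2q]$, both $Q_{x_0}(v/2)$ and $Q_{x_0}(v)$ lie in $[y\sqrt p,2\sqrt p]$. Concavity then gives $\log2\le2\Phi_n'(y)L_{x_0}(v,1/2)$. Since $\Phi'(y)\to0$ as $y\uparrow\sqrt2$, we conclude that $L_{x_0}(v,1/2)\to\infty$, uniformly in $v$. As $L_{x_0}(v,t)\ge L_{x_0}(v,1/2)$ for $t\le1/2$, the representation in Lemma~\ref{rep} gives $-p\widehat\xi_n\toP\infty$.
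\end{proof}

For instance, the limit is about $-1.10$ when $n/k=e^{p/2}$. Together with Theorem~\ref{mix}, this result shows that for Gaussian data, too, $p\widehat\xi_n\toP-1$ if and only if $\log(n/k)/p\to\infty$.

\section{Conclusion}

The limit $p\widehat\xi_n\to-1$ behind the GPDC does not require a fixed dimension or a continuous density. It holds even when the density is far from constant on the neighborhoods in use, because ball averages in high dimension change little between nearby radii. For well-conditioned log-concave classes, condition \eqref{size} is sufficient and cannot be improved. At smaller sample sizes the reference value $-1$ can be wrong, which supports the choice of \citet{VE} to calibrate their thresholds on the training data.

Two questions remain. The conditions in \eqref{cond} are sufficient, and we do not claim that they are necessary for each individual sequence of densities. We have also not determined the rate of convergence above the threshold.

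\end{document}
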